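# REMOTE HEAVY TAILS IN ERRORS-IN-VARIABLES REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regression function with $k$ bounded derivatives on $[a,b]$ is to be estimated at an interior point $u$ from a stationary series whose covariate is observed with iid errors of known law. The response has $\theta>2$ bounded conditional moments while the covariate lies in $[a,b]$, but only $p<2$ moments overall. Put $\rho=(2-p)/(\theta-1)$. Under every nondegenerate error law, the minimax risk is at least of order $n^{-1/(2+\rho)}$. Exact rates are found for two classes of regular ordinary smooth errors with bounded density, assuming a smooth positive design density on $[a,b]$ and a summability condition on the strong mixing coefficients. For unbounded errors of order $\beta$ the rate is $n^{-k/(2k+2\beta+1+k\rho)}$. For errors on $[0,1]$ with power-law edges, and $u-a$ not an integer, the exponent is a step function of $u-a$. It can differ between an error law and its mirror image.

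*Abbreviated title.* Remote Heavy Tails

*AMS subject classification.* Primary 62G08. Secondary 62C20, 62M10.

*Key words and phrases.* Deconvolution; local moment conditions; bounded errors; minimax lower bounds; truncation; strong mixing.

## 1 Introduction

Suppose that $(U_i,Y_i)$ is a stationary series with regression function $m(v)=E(Y_1|U_1=v)$, and that one observes $(X_1,Y_1),\ldots,(X_n,Y_n)$ with $X_i=U_i+\varepsilon_i$. The errors are iid, have a known law, and are independent of the whole series. Suppose also that the model is well behaved as long as $U_i$ stays in $I=[a,b]$. When $m$ is estimated at a point $u\in(a,b)$, can it matter what the response does elsewhere? It cannot if $U_i$ is observed, because the other pairs may be thrown away.

The question comes from Truong and Fan (1990). For $k$ derivatives and ordinary smooth errors of order $\beta$, they state the classical rate $n^{-k/(2k+2\beta+1)}$. Their only moment assumption on the response, Condition 1(f), bounds $E(|Y_1|^\theta|U_1=v)$ for some $\theta>2$ and $v\in I$, although their variance calculation uses the bound for all $v$. One might expect that trimming the responses would secure the rate under the local assumption. We show that in general no estimator does, and we determine what is lost.

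Assume in addition only that $E|Y_1|^p$ is bounded, where $0\le p<2$, and set

$$\rho=\frac{2-p}{\theta-1},\qquad D_0=2k+2\beta+1,\qquad D=D_0+k\rho. \tag{1.1}$$

Every nondegenerate error, however small its range, limits the rate to $n^{-1/(2+\rho)}$. Under Conditions 1 and 2 below, unbounded ordinary smooth errors give the minimax rate $n^{-k/D}$, however long $I$ may be.

The main result concerns bounded errors, for which no heavy-tailed observation need fall near $u$. Suppose that the same conditions hold, that the error density on $[0,1]$ behaves like $x^{\beta-1}$ at $0$ and like $(1-x)^{\beta+\kappa-1}$ at $1$ with $\kappa\ge0$ (Condition 3), and that $u-a$ is not an integer. Then the minimax exponent is

$$\min\left\{\frac{k}{D_0},\ \ \frac{k+\kappa\lfloor u-a\rfloor}{D},\ \ \frac1{2+\rho}\right\}. \tag{1.2}$$

We also find the exact logarithmic factor that arises when the last two terms coincide.

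The staircase in (1.2) comes about as follows. A change of size $\delta$ in $m$ can be carried by rare responses of size $\delta^{-1/(\theta-1)}$. Outside $I$ such responses may be far more frequent, and they hide the change wherever their $X$-values fall. The trace that a perturbation at $u$ leaves near $X=u$ can be cancelled by a perturbation at $u-1$, whose own trace is cancelled from $u-2$, and so on until the contaminated region is reached. Each step costs $\kappa$ derivatives.

The classical rates are due to Fan (1991) and Fan and Truong (1993). Comte and Taupin (2005) treat adaptation, and Fan and Masry (1992) and Honda (2010) treat dependent data. As far as we know, the rates in this literature all rest on a second moment of the response that is not confined to $I$. For bounded errors, nonstandard rates are known to arise from real zeros of the characteristic function; see Hall and Meister (2007) and Belomestny and Goldenshluger (2021). The latter authors build kernels from a series of shifted terms, as we do. The errors in (1.2), however, have no real zeros.

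Several other ingredients have precedents. Rare large values are the usual device in lower bounds for heavy-tailed means (Devroye et al., 2016). For $p=0$, the exponent $1/(2+\rho)$ is the one Duchi, Jordan and Wainwright (2018) found for a mean under local privacy. Gaining smoothness once per delay is familiar from differential-difference equations (Bellman and Cooke, 1963). The fact that iid errors drop out of serial covariances is used by Comte, Dedecker and Taupin (2008) and Kulik (2008).

## 2 Truncated Deconvoluting Kernel Estimators

Write $\phi_F(t)=\int e^{itx}F(x)\,dx$ for the Fourier transform of a function or distribution $F$, and $\phi_\varepsilon$ for the characteristic function of the error. We write $F*g(x)=EF(x-\varepsilon_1)$ whether or not the error has a density $g$. The Schwartz space is $\mathcal S$. The class $S^\mu$ consists of the smooth functions with $s(-t)=\overline{s(t)}$ and $|s^{(i)}(t)|\le C_i(1+|t|)^{\mu-i}$ for all $i\ge0$. The point $u\in(a,b)$ is fixed, and $c,C$ denote positive constants free of $n$.

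### 2.1 A Local Inverse

We first invert the convolution as far as possible using only pairs that are certain to have $U_i\in I$. For a general ordinary smooth error put $J=\nu=0$. In the setting of (1.2) put $J=\lfloor u-a\rfloor$ and $\nu=J\kappa$. In either case choose $\eta>0$ with $[u-J-2\eta,\,u+2\eta]\subset I$.

If $J\ge1$, Lemma 4.1 supplies a real distribution $\Pi$, supported in $[-\eta,J-1+\eta]$, such that

$$|\phi_\Pi(t)|\le C(1+|t|)^\beta,\qquad 1-\phi_\varepsilon(t)\phi_\Pi(t)=e^{iJt}s(t),\quad s\in S^{-\nu}. \tag{2.1}$$

If $J=0$, take $\Pi=0$. Then (2.1) holds with $s=1$.

### 2.2 Regression Function Estimation

Fix an integer $k'\ge k+\nu+1$ and a smooth kernel $K$, supported in $[-\eta,\eta]$, with $\int K=1$ and $\int x^iK(x)\,dx=0$ for $1\le i<k'$. Let $\psi_0=K$ and $\psi_j(x)=2^jK(2^jx)-2^{j-1}K(2^{j-1}x)$ for $j\ge1$. Define $W_j$, $e_j$ and $V_j$ by

$$W_j=\Pi*\psi_j,\qquad e_j=\psi_j-W_j*g,\qquad \phi_{V_j}=\phi_{e_j}/\phi_\varepsilon .$$

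Thus $V_j*g=e_j$, and $W_j+V_j$ is the usual deconvoluting kernel for $\psi_j$. The choice of $\eta$ ensures that

$$W_j(u-X_i)=\psi_j(u-U_i)=e_j(u-U_i)=0\quad\text{whenever } U_i\notin I. \tag{2.2}$$

Only $V_j$ meets the heavy tails, and there we truncate at a level depending on $j$. Let $\ell_n=\log n$ if $\nu(2+\rho)=2\beta+1$, and $\ell_n=1$ otherwise. Put

$$j_0=\left\lfloor\frac{\log_2n}{D_0}\right\rfloor,\quad j_1=\left\lfloor\frac{\log_2n}{D}\right\rfloor,\quad A_j=\left(\frac{2^{j(2\beta+1)}}{n\ell_n^2}\right)^{1/(2+\rho)},\quad \tau_j=A_j^{-1/(\theta-1)},$$

and define $\hat r_n=n^{-1}\sum_{i=1}^n\xi_i$, where

$$\xi_i=\sum_{j=0}^{j_0}W_j(u-X_i)Y_i+\sum_{j=0}^{j_1}V_j(u-X_i)Y_i\,1\{|Y_i|\le\tau_j\}. \tag{2.3}$$

Let $\hat f_n$ be the same statistic with every $Y_i$ replaced by $1$. With $M$ as in Condition 1, the estimator is

$$\hat m_n(u)=\hat r_n\big/\max(\hat f_n,1/M). \tag{2.4}$$

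It uses the parameters of the model; adaptation is not considered here.

## 3 Performance of the Estimators and Lower Bounds

Fix an integer $k\ge1$ and numbers $0\le p<2<\theta$. Fix also $M\ge1$, larger than a constant depending only on $a$, $b$ and $k$. Let $\alpha(j)$ be the strong mixing coefficients of $(U_i,Y_i)$, and let $\mathcal P$ be the class of stationary laws satisfying the following condition.

**Condition 1.**

a. *On $I$, the variable $U_1$ has a density $f\ge1/M$, and the derivatives of $f$ and $m$ of orders $0,\ldots,k$ are bounded by $M$.*

b. $E(|Y_1|^\theta|U_1=v)\le M$ *for $v\in I$.*

c. $E|Y_1|^p\le M$. *(For $p=0$ this is no restriction.)*

d. $\sum_{j\ge1}\alpha(j)^{1-2/\theta}\le M$.

Summability in (d) is weaker than the mixing condition of Truong and Fan, and no joint densities are assumed. The minimax risk is

$$R_n=\inf_{T_n}\sup_{\mathcal P}\left\{E\,(T_n-m(u))^2\right\}^{1/2},$$

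the infimum being over all estimators based on $(X_i,Y_i)$, $i\le n$. Ordinary smoothness is understood as follows.

**Condition 2.** *The error has a bounded density $g$, the function $\phi_\varepsilon$ is continuously differentiable, and for some $\beta,d_0,d_1>0$ and all $t$,*

$$|\phi_\varepsilon(t)|\ge d_0(1+|t|)^{-\beta},\qquad |\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|\le d_1(1+|t|)^{-\beta}.$$

A bounded density is square integrable, so Condition 2 forces $\beta>1/2$.

### 3.1 Rates for General and Unbounded Errors

The first bound needs no regularity of the error.

**Theorem 1.** *If $\varepsilon_1$ is not almost surely constant, then $R_n\ge c\,n^{-1/(2+\rho)}$.*

The logarithmic rate for super smooth errors is unaffected by remote tails.

**Theorem 2.** *If $|\phi_\varepsilon(t)|\ge d_0\exp(-|t|^\beta/\gamma)$ for all $t$ and some $d_0,\beta,\gamma>0$, then $R_n=O((\log n)^{-k/\beta})$.*

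For unbounded ordinary smooth errors a power of $n$ is always lost.

**Theorem 3.** *Suppose that Condition 2 holds and that the error has unbounded support. Then*

$$R_n\asymp n^{-k/(2k+2\beta+1+k\rho)},$$

*and (2.4) with $J=0$ attains this rate.*

**Remark.** Theorem 3 covers the double exponential law and the gamma laws of shape at least one. If Condition 1(c) holds with $p=2$, the classical rate is attained (see the note after Lemma 4.3). So two global moments are exactly what these errors require, and no finite number of local moments can replace them.

### 3.2 Rates for Bounded Errors

Choose the origin and unit so that the error ranges over $[0,1]$, and the orientation so that the sharper edge is at $0$.

**Condition 3.** *For some $\beta\ge1$ and $\kappa\ge0$,*

$$g(x)=x^{\beta-1}(1-x)^{\beta+\kappa-1}g_0(x)\,1\{0<x<1\},$$

*where $g_0\in C^\infty[0,1]$ is positive at $0$ and at $1$.*

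The beta laws with parameters $\beta\ge1$ and $\beta+\kappa>\beta$ satisfy Conditions 2 and 3, by Lemma 4.1. So does the density proportional to $e^{-x}$ on $[0,1]$, with $\beta=1$ and $\kappa=0$.

**Theorem 4.** *Suppose that Conditions 2 and 3 hold with the same $\beta$, and that $u-a$ is not an integer. Let $\nu=\kappa\lfloor u-a\rfloor$. Then $R_n\asymp\delta_n(\nu)$, where*

$$\delta_n(\nu)=n^{-k/D_0}+\ell_n^{\rho/(2+\rho)}\left(n^{-(k+\nu)/D}+n^{-1/(2+\rho)}\right), \tag{3.1}$$

*and $\ell_n$ equals $\log n$ if $\nu(2+\rho)=2\beta+1$ and $1$ otherwise. The estimator (2.4) attains this rate.*

**Remarks.**

- In Theorem 4 the classical rate holds if and only if $k\rho\le2\beta+1$ and $\nu\ge k^2\rho/D_0$, with at least one inequality strict. If $\kappa=0$, the rate is $n^{-k/D}$ however far $u$ is from the ends of $I$.

- Take $k=2$, $\theta=3$, $p=1$ and $g(x)=1.1(1-x)^{0.1}$. The exponent is $20/80$, $21/80$ and $22/80$ for $\lfloor u-a\rfloor=0,1,2$, and takes the classical value $2/7$ from then on.

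- By reflection, replacing $\varepsilon$ with $1-\varepsilon$ replaces $u-a$ with $b-u$. In the last example, with $I=[0,4]$ and $u=3.5$, this changes the rate from $n^{-2/7}$ to $n^{-1/4}$. The two errors have the same support and the same $|\phi_\varepsilon|$.

The losses also occur at fixed distributions.

**Corollary.** *Let $1\le p<2$, and let $\delta_n$ be the rate in Theorem 1, 3 or 4, under the hypotheses of that theorem. For any estimators $T_n$ and any positive $\lambda_n\to0$, there is a single iid law in $\mathcal P$ under which $T_n-m(u)$ is not $O_p(\lambda_n\delta_n)$. Under this law $f$ and $m$ have $k$ bounded derivatives on the whole line, and $U_1$ has an integrable characteristic function.*

With double exponential errors, such a law meets Conditions 1 and 3 of Truong and Fan (1990). Hence no estimator has the rate stated in their Theorem 4 under those conditions alone. (We read the $o(1)$ in their (3.3) as $O(1)$; as printed, it is incompatible with their $c_1\ne0$.)

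## 4 Proofs

We repeatedly use the following consequence of the definition of $S^{-\mu}$. If $s\in S^{-\mu}$ with $\mu\ge0$, then

$$\left|\frac{d^i}{dt^i}\,s(t/h)\right|\le C_i\,h^{\mu}|t|^{-\mu-i},\qquad t\neq0,\ \ 0<h\le1. \tag{4.1}$$

**Lemma 4.1.** *Suppose that Condition 3 holds.*

a. *There are $s_0\in S^{-\beta}$, $q\in S^{-\kappa}$ and $t_0$ such that*

$$\phi_\varepsilon(t)=s_0(t)\{1-e^{it}q(t)\},\qquad |s_0(t)|\asymp|t|^{-\beta},\qquad |t|\ge t_0. \tag{4.2}$$

*For $t\ne0$, the limit $q_\infty(t)=\lim_{h\downarrow0}h^{-\kappa}q(t/h)$ exists and has modulus $c|t|^{-\kappa}$.*

b. *For every $J\ge1$ and $\eta>0$ there is a $\Pi$ as in Section 2.1.*

c. *If $g_0$ is constant and $\kappa>0$, then Condition 2 holds.*

**Proof.** If $\lambda>0$ and $\zeta$ is smooth with compact support in $[0,\infty)$, then (Erdélyi, 1956, Section 2.8)

$$\int_0^\infty e^{itx}x^{\lambda-1}\zeta(x)\,dx=\Gamma(\lambda)\zeta(0)(-it)^{-\lambda}+o(|t|^{-\lambda}),\qquad |t|\to\infty .$$

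Differentiation in $t$ raises $\lambda$ by one, so the integral belongs to $S^{-\lambda}$. Separating the two edges of $g$ by a smooth partition of unity gives $\phi_\varepsilon=s_0+e^{it}s_1$. Here $s_0\in S^{-\beta}$ and $s_1\in S^{-\beta-\kappa}$ are asymptotic to positive multiples of $(-it)^{-\beta}$ and $(it)^{-\beta-\kappa}$. Choose $\sigma\in S^\beta$ equal to $1/s_0$ for large $|t|$, and put $q=-\sigma s_1$. This proves (a).

The inverse transform of a member of $S^\mu$ agrees with a Schwartz function outside any neighborhood of $0$, by repeated integration by parts. Multiplying it by a smooth cutoff that equals one near $0$ therefore changes its transform by a Schwartz function. So there are real distributions $\Pi_l$, supported in $[-\eta,\eta]$, with $\phi_{\Pi_l}-\sigma q^l\in\mathcal S$. Let $\Pi=\sum_{l=0}^{J-1}\Pi_l(\cdot-l)$. All derivatives of $\phi_\varepsilon$ are bounded, so modulo $\mathcal S$,

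$$\phi_\varepsilon\phi_\Pi\equiv(1-e^{it}q)\sum_{l=0}^{J-1}(e^{it}q)^l=1-e^{iJt}q^J .$$

Since $q^J\in S^{-\nu}$, this gives (b).

In (c), the bounds for large $|t|$ follow from (4.2), and it remains to exclude real zeros. Put $\lambda=2\beta+\kappa$. As $\phi_\varepsilon(t)={}_1F_1(\beta;\lambda;it)$, Kummer's equation shows that $y=e^{-it/2}\phi_\varepsilon$ solves $ty''+\lambda y'+(t/4+i\kappa/2)y=0$. Hence, for $t>0$,

$$\operatorname{Im}\{t^\lambda y'(t)\overline{y(t)}\}=-\frac\kappa2\int_0^tx^{\lambda-1}|y(x)|^2dx<0,$$

and $y(t)\ne0$. Negative $t$ follow by conjugation. ∎

The next two lemmas give the upper bounds. Put $r=mf$ on $I$.

**Lemma 4.2.** *Under Conditions 1 and 2, in either setting of Section 2.1,*

$$\|W_j\|_2\le C2^{j(\beta+1/2)},\quad \|V_j\|_2\le C2^{j(\beta+1/2-\nu)},\quad \|e_j\|_\infty\le C2^j,\quad \|e_j\|_1\le C2^{-j\nu},$$

$$\left|\int e_j(u-v)r(v)\,dv\right|\le C2^{-j(k+\nu)}.$$

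**Proof.** For $j=0$ the assertions only say that these quantities are bounded. Let $j\ge1$ and $h=2^{-j}$. Then $\phi_{\psi_j}(t)=\phi_\psi(ht)$ with $\psi(x)=K(x)-K(x/2)/2$, and $\phi_\psi\in\mathcal S$ vanishes to order $k'$ at $0$. By (2.1), $\phi_{e_j}(t)=e^{iJt}s(t)\phi_\psi(ht)$. The first three bounds now follow from Plancherel's identity and Fourier inversion, using (2.1), (4.1) and Condition 2.

The function $H(y)=h\,e_j(J+hy)$ has transform $s(t/h)\phi_\psi(t)$. By (4.1) and $k'\ge k+\nu+1$, this transform and its first $k+1$ derivatives have $L^2$ norms at most $Ch^\nu$. Plancherel's identity and the Cauchy–Schwarz inequality give

$$\int(1+|y|^k)|H(y)|\,dy\le Ch^\nu ,$$

which contains the bound for $\|e_j\|_1$. The last integral in the lemma equals $\int H(y)\,r(u-J-hy)\,dy$. The argument of $r$ lies in $I$ on the support of $H$, and the moments of $H$ of orders below $k$ vanish. A Taylor expansion of $r$ at $u-J$ finishes the proof. ∎

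**Lemma 4.3.** *Under the same conditions, $E(\hat m_n(u)-m(u))^2\le C\delta_n(\nu)^2$ uniformly over $\mathcal P$.*

**Proof.** The numbers $B_j=2^{-j\nu}A_j$ form a geometric progression, whose ratio is one exactly when $\nu(2+\rho)=2\beta+1$. Let $B=\max(B_0,B_{j_1})$. Since $D=k(2+\rho)+2\beta+1$,

$$B_0=(n\ell_n^2)^{-1/(2+\rho)},\qquad B_{j_1}\asymp\ell_n^{-2/(2+\rho)}n^{-(k+\nu)/D}.$$

Therefore

$$\sum_{j\le j_1}B_j\le C\ell_nB\le C\delta_n(\nu). \tag{4.3}$$

The conditional mean of $\xi_i$ given the series $(U,Y)$ is

$$\bar\xi_i=Y_i\Big[2^{j_0}K\big(2^{j_0}(u-U_i)\big)-\sum_{j_1<j\le j_0}e_j(u-U_i)-\sum_{j\le j_1}e_j(u-U_i)1\{|Y_i|>\tau_j\}\Big].$$

It vanishes unless $U_i\in I$, by (2.2). On $I$ we have $E(|Y_1|1\{|Y_1|>\tau_j\}\,|\,U_1=v)\le M\tau_j^{1-\theta}=MA_j$. Lemma 4.2 and (4.3) thus bound the bias:

$$|E\hat r_n-r(u)|\le C\Big(2^{-j_0k}+2^{-j_1(k+\nu)}+\sum_{j\le j_1}B_j\Big)\le C\delta_n(\nu).$$

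Given $(U,Y)$, the variables $\xi_i-\bar\xi_i$ are independent and centered. Davydov's inequality (Hall and Heyde, 1980, Corollary A.2) states that $|\mathrm{Cov}(\bar\xi_1,\bar\xi_{1+j})|\le8\|\bar\xi_1\|_\theta^2\,\alpha(j)^{1-2/\theta}$. With Condition 1(d), these two facts give

$$\mathrm{Var}(\hat r_n)\le n^{-1}E\xi_1^2+Cn^{-1}\|\bar\xi_1\|_\theta^2. \tag{4.4}$$

Now $|\bar\xi_1|\le C2^{j_0}|Y_1|1\{U_1\in I\}$ and $\beta>1/2$, so the last term is at most $C2^{j_0(2\beta+1)}/n\le Cn^{-2k/D_0}$.

To bound $E\xi_1^2$, note that the density of $X_1$ given $(U_1,Y_1)$ is at most $\|g\|_\infty$. By (2.2), the first sum in (2.3) has second moment at most

$$\|g\|_\infty\Big(\sum_{j\le j_0}\|W_j\|_2\Big)^2E\big(Y_1^21\{U_1\in I\}\big)\le Cn\cdot n^{-2k/D_0}.$$

For the second sum, $\tau_j^{1-p/2}=A_j^{-\rho/2}$ and $2^{j(\beta+1/2)}=\sqrt n\,\ell_nA_j^{1+\rho/2}$. Hence $\tau_j^{1-p/2}\|V_j\|_2\le C\sqrt n\,\ell_nB$ for $j\le j_1$. The $\tau_j$ decrease geometrically and $p<2$, so for every $y$,

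$$|y|\sum_{j\le j_1:\,\tau_j\ge|y|}\|V_j\|_2\le C\sqrt n\,\ell_nB\,|y|^{p/2}\sum_{j:\,\tau_j\ge|y|}\left(\frac{|y|}{\tau_j}\right)^{1-p/2}\le C\sqrt n\,\ell_nB\,|y|^{p/2}.$$

The second sum in (2.3) therefore has second moment at most $Cn(\ell_nB)^2E|Y_1|^p\le Cn\delta_n(\nu)^2$.

We have shown that $E(\hat r_n-r(u))^2\le C\delta_n(\nu)^2$. The series $(U_i,1)$ also belongs to $\mathcal P$, so the same holds for $\hat f_n-f(u)$. Finally,

$$|\hat m_n(u)-m(u)|\le M|\hat r_n-r(u)|+M^2|\hat f_n-f(u)|. \qquad ∎$$

If instead $EY_1^2\le M$, take $\Pi=0$, $j_1=j_0$ and $\tau_j=\infty$. Then $E\xi_1^2\le C2^{j_0(2\beta+1)}$, and the same argument gives the classical rate.

We turn to the lower bounds. Let $f_c$ be the standard Cauchy density and $f_0=(f_c+f_c*g)/2$. The properties

$$|f_0^{(i)}|\le C_if_0,\qquad f_0(x+y)\le2(1+y^2)f_0(x),\qquad f_0(x)\ge\{2\pi(1+x^2)\}^{-1} \tag{4.5}$$

are inherited from $f_c$, and $\phi_{f_0}$ is integrable. Let $\mathcal P_0$ consist of the iid laws with design density $f_0$ such that:

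- the derivatives of $m$ of orders $0,\ldots,k$ are bounded by one on the line;
- the conditional $\theta$th absolute moment is at most one on $I$;
- the conditional $p$th absolute moment is at most one everywhere.

Our choice of $M$ ensures $\mathcal P_0\subset\mathcal P$. For $\tau\ge1$ put

$$w_\tau=f_0\cdot\left(\tau^{-\theta}1_I+\tau^{-p}1_{I^c}\right),\qquad \mathcal I(\Delta,\tau)=\tau^{-2}\int\frac{(\Delta*g)^2}{w_\tau*g}\,dx .$$

From here on, $A_j$ and $\tau_j$ are free parameters.

**Lemma 4.4.** *Suppose that for each large $n$ there are real $\Delta_1,\ldots,\Delta_N\in\mathcal S$ and distinct $\tau_1,\ldots,\tau_N\ge1$, with $N$ allowed to depend on $n$, such that for all $v$ and $0\le i\le k$,*

$$\sum_j\tau_j^{\theta-1}|\Delta_j(v)|\le\frac C{1+v^2},\qquad \sum_j|\Delta_j^{(i)}(v)|\le\frac C{1+v^2},\qquad N\sum_j\mathcal I(\Delta_j,\tau_j)\le\frac Cn. \tag{4.6}$$

*Then there are $P_n^\pm\in\mathcal P_0$, with regression functions $\pm c\sum_j\Delta_j/f_0$, under which the two laws of $(X_1,Y_1)$ have squared Hellinger distance at most $1/(4n)$. Consequently $R_n\ge c'|\sum_j\Delta_j(u)|$.*

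**Proof.** For $j\le N$ and $z\in\{-1,1\}$, set

$$P_n^\pm(U_1\in dv,\ Y_1=z\tau_j)=\frac12\left\{\frac{w_{\tau_j}(v)}{2N}+\frac{c\,|\Delta_j(v)|\pm c\,z\,\Delta_j(v)}{\tau_j}\right\}dv .$$

Take $c$ so small that $c\sum_j\tau_j^{\theta-1}|\Delta_j|\le f_0/2$. These densities are nonnegative and add up to at most $f_0$. Assign the remainder, which is the same for both signs, to $Y_1=0$. Both moment bounds of $\mathcal P_0$ then hold, and the regression functions are as stated. By (4.5), $|(1/f_0)^{(i)}(v)|\le C(1+v^2)$, so the derivative bounds hold for small $c$.

Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ to the densities of $X_1$ on each event $\{Y_1=z\tau_j\}$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is at most $4c^2N\sum_j\mathcal I(\Delta_j,\tau_j)$, which is at most $1/(4n)$ for small $c$. The two laws of the sample are then within $1/2$ in total variation. So for any estimator, the probabilities under the two laws of an error of at least half the difference between the two values of $m(u)$ add up to at least $1/2$. ∎

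**Lemma 4.5.** *For all $\tau\ge1$ we have $w_\tau*g\ge c\tau^{-\theta}f_0$. The stronger bound $w_\tau*g\ge c\tau^{-p}f_0$ holds*

a. *everywhere, if the error has unbounded support;*

b. *outside $[a+d-\eta',\,b+\eta']$, for any fixed $\eta'>0$, if the extreme points of the support are $0$ and $d$.*

**Proof.** By (4.5), $E[f_0(x-\varepsilon_1)1\{\varepsilon_1\in S\}]\ge c_Sf_0(x)$ for each bounded set $S$ of positive probability. This gives the first bound. It gives the stronger one at every $x$ for which $x-S$ misses $I$. In (a), choose two such sets more than $b-a$ apart; one of them serves for any given $x$. In (b), use $S=(d-\eta',d]$ for $x<a+d-\eta'$ and $S=[0,\eta')$ for $x>b+\eta'$. ∎

The next lemma constructs the chain of perturbations described in the introduction. Let $\mathcal G$ be the space of real $G\in\mathcal S$ with $\phi_G$ supported in $\{1\le|t|\le2\}$.

**Lemma 4.6.** *Under the hypotheses of Theorem 4 there are real $F_h\in\mathcal S$, defined for all small $h>0$, such that*

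a. $|F_h^{(i)}(v)|\le Ch^{-i}(1+v^2)^{-1}$ *for $0\le i\le k$;*

b. $F_h(u)=h^\nu(1+o(1))$ *as $h\to0$;*

c. *for every fixed $Q>0$, $\ \mathcal I(F_h,\tau)\le C_Q\,\tau^{p-2}h^{2\beta+1}$ whenever $1\le\tau\le h^{-Q}$;*

d. *if $\nu>0$, then $\sum_h|F_h(v)|\le C(1+v^2)^{-1}$, the sum being over small $h$ of the form $2^{-j}$.*

**Proof.** The maps $G\mapsto G(0)=(2\pi)^{-1}\int\phi_G$ and $G\mapsto(2\pi)^{-1}\int\phi_Gq_\infty^J$ are nonzero real linear functionals on $\mathcal G$. If $\nu>0$ they are linearly independent, because $q_\infty^J$ is not constant on $(1,2)$. Choose $G$ so that the second functional equals one and, if $\nu>0$, so that $G(0)=0$.

Let $u_0=u-J$, which lies in $(a,a+1)$. Fix an integer $L$ with $u_0+L>b+1$; in particular $L>J$. Define

$$\phi_{F_h}(t)=h\,e^{itu_0}\phi_G(ht)\sum_{l=0}^{L-1}e^{ilt}q(t)^l .$$

Then

$$F_h(v)=\sum_{l=0}^{L-1}h^{l\kappa}G_{l,h}\left(\frac{v-u_0-l}{h}\right),\qquad \phi_{G_{l,h}}(t)=\phi_G(t)\{h^{-\kappa}q(t/h)\}^l .$$

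By (4.1), the $G_{l,h}$ form a bounded subset of $\mathcal S$, which gives (a). At $v=u$ the terms with $l\ne J$ are smaller than any power of $h$, while $G_{J,h}(0)\to1$ by dominated convergence. This gives (b).

For $h\le1/t_0$, multiplication by (4.2) makes the sum telescope:

$$\phi_{F_h}(t)\phi_\varepsilon(t)=h\,e^{itu_0}\phi_G(ht)s_0(t)\{1-e^{iLt}q(t)^L\}.$$

Using (4.1) again,

$$F_h*g(x)=h^\beta H_h\left(\frac{x-u_0}h\right)+h^\beta\tilde H_h\left(\frac{x-u_0-L}h\right),$$

with $H_h$ and $\tilde H_h$ bounded in $\mathcal S$. In particular $\int(F_h*g)^2/f_0\le Ch^{2\beta+1}$. Choose $\eta'\in(0,1)$ with $u_0<a+1-\eta'$. Both centers $u_0$ and $u_0+L$ lie outside the compact, possibly empty, interval $[a+1-\eta',b+\eta']$. On that interval $|F_h*g|\le C_\mu h^\mu$ for every $\mu$. Lemma 4.5 yields

$$\mathcal I(F_h,\tau)\le C\tau^{p-2}h^{2\beta+1}+C_\mu\tau^{\theta-2}h^{2\mu},$$

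and (c) follows on taking $\mu$ large.

In (d) we have $\kappa>0$, so the terms with $l\ge1$ are summable because of the factor $h^{l\kappa}$. For $l=0$ we have $G_{0,h}=G$, and $G(0)=0$ gives $|G(y)|\le C\min(|y|,y^{-2})$. Hence $\sum_{j\ge0}|G(2^jy)|\le C\min(1,y^{-2})$. ∎

**Proof of Theorem 1.** It suffices to find a real, smooth, compactly supported $F$ with $F(u)=1$ and $\mathcal I(F,\tau)\le C\tau^{p-2}$ for all $\tau\ge1$. Indeed, take $N=1$, $A=n^{-1/(2+\rho)}$, $\Delta_1=AF$ and $\tau_1=A^{-1/(\theta-1)}$. Then $\mathcal I(\Delta_1,\tau_1)\le CA^{2+\rho}=C/n$, and Lemma 4.4 applies.

Every smooth compactly supported $F$ satisfies $|F*g|\le Cf_c*g\le 2Cf_0$. If the error is unbounded, any such $F$ with $F(u)=1$ will do, by Lemma 4.5(a).

If the error is bounded, shift it so that its support has extreme points $0$ and $d>0$. The entire function $z\mapsto Ee^{-z\varepsilon_1}$ is of exponential type. It has a complex zero $\zeta$, since otherwise Hadamard's theorem would make it an exponential and $\varepsilon_1$ would be constant. Take $F(v)=\chi(v)\operatorname{Re}e^{\zeta(v-u)}$, where $\chi$ is a smooth cutoff equal to one on $[a-d,b+d]$. Then $F*g=0$ on $[a,b+d]$, and Lemma 4.5(b) with $\eta'=d$ gives the required bound. ∎

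**Proof of Theorem 2.** Take a real $K\in\mathcal S$ with $\phi_K$ supported in $[-1,1]$ and equal to one near $0$. Put $h=(\gamma\log n/4)^{-1/\beta}$, $\tau=h^{-k}$ and $\phi_V(t)=\phi_K(ht)/\phi_\varepsilon(t)$. Replace (2.3) by $\xi_i=V(u-X_i)Y_i1\{|Y_i|\le\tau\}$. Then $|\xi_i|\le C\tau n^{1/4}/h$, so the variance is $o(h^{2k})$ by (4.4).

The conditional mean of $\xi_1$ is $h^{-1}K((u-U_1)/h)Y_1 1\{|Y_1|\le\tau\}$. For $U_1\notin I$ this is uniformly smaller than any power of $h$. On $I$, truncation changes the expectation by $O(\tau^{1-\theta})=O(h^k)$. The remaining bias is $O(h^k)$, by Taylor's formula and the rapid decay of $K$. The ratio is handled as in Lemma 4.3. ∎

**Proof of Theorem 3.** Since $\delta_n(0)\asymp n^{-k/D}$, Lemma 4.3 gives the upper bound. For the lower bound take $G\in\mathcal G$ with $G(0)=1$, and let $\Delta(v)=h^kG((v-u)/h)$. The transform of $(\Delta*g)(u+\cdot)$ is $h^{k+1}\phi_G(ht)\phi_\varepsilon(t)$. By Condition 2, it and its derivative are $O(h^{k+1+\beta})$ and vanish off a set of measure $2/h$. Plancherel's identity gives

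$$\int(\Delta*g)^2/f_0\le Ch^{D_0}. \tag{4.7}$$

With $\tau=h^{-k/(\theta-1)}$, Lemma 4.5(a) yields $\mathcal I(\Delta,\tau)\le C\tau^{p-2}h^{D_0}=Ch^D$. Apply Lemma 4.4 with $N=1$ and $h=n^{-1/D}$. ∎

**Proof of Theorem 4.** The upper bound is Lemma 4.3. We bound $R_n$ from below by each term of (3.1) in turn.

Inequality (4.7) used only Condition 2. With $\tau=1$ and $h=n^{-1/D_0}$, Lemmas 4.4 and 4.5 give $R_n\ge cn^{-k/D_0}$. Theorem 1 gives $R_n\ge cn^{-1/(2+\rho)}$.

Next take $N=1$, $h=n^{-1/D}$, $\Delta_1=h^kF_h$ and $\tau_1=h^{-k/(\theta-1)}$. Parts (a) and (c) of Lemma 4.6 give (4.6), and part (b) gives $R_n\ge cn^{-(k+\nu)/D}$.

It remains to obtain the logarithm when $\nu(2+\rho)=2\beta+1$. Let $h_1,\ldots,h_N$ be the powers of two in $[n^{-1/(2D)},n^{-1/(3D)}]$, so that $N\asymp\log n$. Put

$$A_j=\big(N^2nh_j^{2\beta+1}\big)^{-1/(2+\rho)},\qquad \Delta_j=A_jF_{h_j},\qquad \tau_j=A_j^{-1/(\theta-1)} .$$

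Then

$$A_jh_j^{-k}=(N^2nh_j^D)^{-1/(2+\rho)}\le n^{-1/(4+2\rho)} .$$

Together with Lemma 4.6(a), this gives the second condition in (4.6). The $\tau_j$ are distinct, and $1\le\tau_j\le h_j^{-Q}$ for a fixed $Q$. The first condition in (4.6) is Lemma 4.6(d). The third follows from Lemma 4.6(c):

$$N\sum_j\mathcal I(\Delta_j,\tau_j)\le CN\sum_jA_j^{2+\rho}h_j^{2\beta+1}=C/n .$$

Here $A_jh_j^\nu=(N^2n)^{-1/(2+\rho)}$ for every $j$. Lemmas 4.4 and 4.6(b) therefore give

$$R_n\ge cN(N^2n)^{-1/(2+\rho)}\asymp(\log n)^{\rho/(2+\rho)}n^{-1/(2+\rho)}. \qquad ∎$$

**Proof of the Corollary.** We use the usual randomization for individual lower bounds (Györfi et al., 2002, Chapter 3). For each large $n$, the preceding proofs give $P_n^\pm\in\mathcal P_0$ as in Lemma 4.4 whose values of $m(u)$ differ by at least $2c\delta_n$. Choose large $n_1<n_2<\cdots$ with $\lambda_{n_i}\le4^{-i}$. For a sequence of signs $\omega$, let $P_\omega$ be the iid law under which $(U_1,Y_1)$ has the mixture distribution $\sum_{i\ge1}2^{-i}P_{n_i}^{\omega_i}$. All components have design density $f_0$, so conditional moments and regression functions mix with the same weights, and $P_\omega\in\mathcal P_0$.

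Changing $\omega_i$ moves $m(u)$ by at least $2^{1-i}c\delta_{n_i}$. By convexity, it moves the law of $(X_1,Y_1)$ by at most $1/(4n_i)$ in squared Hellinger distance. Hence

$$\pi_i(\omega)=P_\omega\left(|T_{n_i}-m(u)|\ge2^{-i}c\,\delta_{n_i}\right)$$

has mean at least $1/4$ when the signs are independent and fair. By Fatou's lemma applied to $1-\pi_i$, some $\omega$ has $\limsup_i\pi_i(\omega)\ge1/4$. Since $2^{-i}/\lambda_{n_i}\to\infty$, the error under this $P_\omega$ is not $O_p(\lambda_n\delta_n)$. ∎

## References

[1] Bellman, R. and Cooke, K. L. (1963). *Differential-difference equations.* Academic Press, New York.

[2] Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.*, **49**, 615–649.

[3] Comte, F., Dedecker, J. and Taupin, M.-L. (2008). Adaptive density deconvolution with dependent inputs. *Math. Methods Statist.*, **17**, 87–112.

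[4] Comte, F. and Taupin, M.-L. (2005). Nonparametric estimation of the regression function in an errors-in-variables model. arXiv:math/0511111.

[5] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*, **44**, 2695–2725.

[6] Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.*, **113**, 182–201.

[7] Erdélyi, A. (1956). *Asymptotic expansions.* Dover, New York.

[8] Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, **19**, 1257–1272.

[9] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, **43**, 237–271.

[10] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925.

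[11] Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A distribution-free theory of nonparametric regression.* Springer, New York.

[12] Hall, P. and Heyde, C. C. (1980). *Martingale limit theory and its application.* Academic Press, New York.

[13] Hall, P. and Meister, A. (2007). A ridge-parameter approach to deconvolution. *Ann. Statist.*, **35**, 1535–1558.

[14] Honda, T. (2010). Nonparametric regression for dependent data in the errors-in-variables problem. *Global COE Hi-Stat Discussion Paper 92*, Hitotsubashi University.

[15] Kulik, R. (2008). Nonparametric deconvolution problem for dependent sequences. *Electron. J. Statist.*, **2**, 722–740.

[16] Truong, Y. K. and Fan, J. (1990). Deconvolution problems in time series. Manuscript, Univ. of North Carolina, Chapel Hill.
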